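\documentclass[a4paper,runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}

\newtheorem{fact}{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\ind}[1]{\langle #1\rangle}
\newcommand{\Out}{\mathit{out}}
\newcommand{\In}{\mathit{in}}

\title{An Approximation Scheme for Energy plus Lost Value\\
with Speed Scaling \& Sleep States\\ on a Fixed Number of Processors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Approximation Scheme for Energy plus Lost Value}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider offline profit-oriented scheduling on processors that can vary their speed and go to sleep.
Jobs are preemptable and have release times and sizes.
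Each job causes a loss that is an arbitrary nondecreasing step function of its completion time, and a rejected job loses its whole value.
The goal is to minimize energy plus loss.

We give a deterministic polynomial-time approximation scheme for any fixed number of identical processors without migration, any number of sleep states, and any convex power function of polynomial growth, such as $s^\alpha+\beta$.
This covers the model of Cord-Landwehr, Kling, and Mallmann-Trenn, as well as energy plus weighted flow time or weighted tardiness.
Unless $\mathrm{P}=\mathrm{NP}$, the general problem has no fully polynomial scheme, even on one processor.
If the power is $s^\alpha+\beta$, the speed is capped, and the jobs' penalty ratio is bounded, we obtain the same guarantee while exceeding the cap by a factor of at most $1+\eps$.
\end{abstract}

\section{Introduction}
A computing service that pays for its electricity has three ways to spend less.
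It can run its processors more slowly, it can put them to sleep between bursts of work, and it can delay or refuse jobs at the price of lost income.
These decisions pull in different directions.
Power is convex in the speed, which favors spreading work evenly.
Waking up has a fixed cost, which favors collecting work in a few bursts.
Whether a job is worth serving on time depends on both effects.

Cord-Landwehr, Kling, and Mallmann-Trenn~\cite{CKM} brought the three decisions into one model, with a single processor, power $s^\alpha+\beta$, one sleep state, and one deadline and value per job.
They analyzed online algorithms.
As further directions they named multiple processors, general power functions, and the model of Pruhs and Stein~\cite{PS}, where a job loses its value gradually.
We study the offline problem with all three generalizations at once.
For a fixed number of processors without migration and polynomially growing power, we show that the optimum can be approximated arbitrarily well.

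\subsubsection{History \& Related Work.}
Yao, Demers, and Shenker~\cite{YDS} showed how to meet hard deadlines with minimum energy on one speed-scalable processor.
A sleep state makes this problem nonconvex.
Irani, Shukla, and Gupta~\cite{ISG} gave a $2$-approximation for it, and Albers and Antoniadis~\cite{AA} proved NP-hardness and lowered the factor to $4/3$.
Antoniadis, Huang, and Ott~\cite{AHO} then found a fully polynomial-time approximation scheme (FPTAS).
Theirs is the closest result to ours; it requires every job to be finished by a given deadline.
Systems with several sleep states are studied in~\cite{AIS}.
For hard deadlines on several processors without migration or sleep, Greiner, Nonner, and Souza~\cite{GNS} gave a constant-factor approximation.

Job values have mostly been considered online~\cite{PS,CLL,CKM,KP}.
Offline and without sleep states, Angel, Bampis, and Chau~\cite{ABC} maximize weighted throughput under an energy budget in pseudo-polynomial time.
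For weighted completion time under an energy budget, Megow and Verschae~\cite{MV} gave a polynomial-time approximation scheme (PTAS) without release times, and a $(2+\eps)$-approximation with release times on parallel machines.

At fixed speed, arbitrary losses lead to the general scheduling problem of Bansal and Pruhs~\cite{BP}, who gave an $O(\log\log(n\max_j w_j))$-approximation for $n$ jobs of integer sizes $w_j$.
For a common release time, H\"ohn, Mestre, and Wiese~\cite{HMW} reach the optimal cost with speed $1+\eps$.
Weighted flow time on one fixed-speed machine has a PTAS~\cite{ARW}.
We know of no published approximation scheme that combines speed scaling, a sleep state, and job values.

\subsubsection{Our Contribution.}
Our main result (Theorem~\ref{thm:main}) is a PTAS for energy plus loss.
It assumes a fixed number of identical processors, preemption without migration, and a convex power function whose growth exponent is bounded by a constant.
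The sleep states and the jobs' nondecreasing loss functions are arbitrary and part of the input.
Theorem~\ref{thm:hard} shows that, unless $\mathrm{P}=\mathrm{NP}$, the problem has no FPTAS, and that the net profit (as opposed to the loss) cannot be approximated at all.
Theorem~\ref{thm:bounded} treats capped speed for bounded penalty ratio, with a speed-up of $1+\eps$.

The proof rests on two observations.
First, a greedy solution that ignores wake-ups gives each job a \emph{cost share}, and jobs of small total share can be inserted cheaply into almost any solution.
This leaves a constant number of relevant deadlines per job and allows us to leave a little work undone.
Second, with constantly many deadlines per job, the work that crosses the ends of a time interval can be described by $O(\log N)$ bits, where $N$ is the number of time points.
The description is accurate enough for a recursion of depth $\log N$, so a dynamic program runs in polynomial time.

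Several ingredients come from earlier work.
Our treatment of sleep adapts the \emph{skeletons} of Antoniadis, Kumar, and Kumar~\cite{AKK}, and their way of packing work against the ends of a gap, to variable speeds and several sleep states.
The greedy solution is analyzed as in $L_p$ load balancing~\cite{AAG}.
We also use the shifting technique~\cite{HM}.
Recursion over rounded monotone profiles is known from the quasi-polynomial scheme for unsplittable flow~\cite{BCES}.

\section{Model \& Preliminaries}\label{sec:model}
Fix $\alpha\ge1$.
We call $F\colon[0,\infty)\to[0,\infty)$ \emph{$\alpha$-regular} if it is convex, $F(0)=0<F(1)$, and
\[
F(\lambda s)\le\lambda^\alpha F(s)\qquad\text{for all }\lambda\ge1,\ s\ge0 .
\]
There are $m$ identical processors.
Working at speed $s$ takes power $P(s)=Q(s)+\beta$, where $Q$ is $\alpha$-regular and $\beta\ge0$.
A processor that does not work rests in one of the states $0,1,\dots,k$, where $k\ge1$.
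State $i$ takes power $\beta_i$, with $\beta=\beta_0\ge\beta_1\ge\dots\ge\beta_k=0$.
Entering it is free and leaving it costs $\gamma_i\ge0$.
State $0$ is idling and has $\gamma_0=0$.
Every processor starts and ends in state $k$.

Each job $j\in\{1,\dots,n\}$ has a release time $r_j$, a size $w_j>0$, and a value $v_j\in(0,\infty]$.
It also has a nonempty list of \emph{deadlines} after $r_j$, with finite, nonnegative, nondecreasing losses of at most $v_j$.
For $t\in[r_j,\infty]$, let $f_j(t)$ be the loss of the first deadline that is at least $t$, and $f_j(t)=v_j$ if there is none.
Finishing $j$ at time $t$ costs $f_j(t)$, and rejecting it costs $f_j(\infty)=v_j$.
Jobs may be preempted, but each job uses only one processor.
The cost of a schedule is its energy plus its losses.
We write $\OPT$ for the infimum over all schedules with finitely many changes of job, speed, or state.
The model of~\cite{CKM} is the case $m=k=1$ and $Q(s)=s^\alpha$, with one deadline of loss zero per job.

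Release times and deadlines are called \emph{grid points}.
Let $H$ be the distance between the first and the last of them.
We may assume that a schedule is in state $k$ outside this range, and that it works only on jobs that it finishes by their last deadline.

The input numbers are rational.
We assume that $Q$ can be evaluated to any given number of bits in polynomial time, and that $|\log Q(1)|$ is polynomial in the input size.
Any job $j$ costs at least $\min\{v_j,HQ(w_j/H)\}$, so $\OPT$ is at worst exponentially small.
This has two consequences.
First, polynomially many bits of precision suffice for all costs below, which are values of $Q$ or one-dimensional convex minima; we ignore these rounding errors.
Second, we may assume $\beta>0$, since raising $\beta$ from zero adds at most $m\beta H$ to any cost.

\begin{fact}\label{fact:regular}
Let $F$ be $\alpha$-regular and $x,y\ge0$.
\begin{enumerate}[(a)]
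\item $F(x)/x$ and $F(x+y)-F(x)$ are nondecreasing in $x$. In particular, $F(x)+F(y)\le F(x+y)$.
\item For $\theta>0$, we have $F(x+y)\le(1+\theta)^\alpha F(x)+(1+1/\theta)^\alpha F(y)$.
\end{enumerate}
\end{fact}
Part (a) is convexity.
Part (b) follows from $x+y\le\max\{(1+\theta)x,(1+1/\theta)y\}$.

\subsubsection{Skeletons \& Plans.}
We reformulate the problem so that work may be done during a sleep period without an additional wake-up.
For a state $i$, define
\[
Q_i(s):=\inf_{0<y\le1}y\bigl(Q(s/y)+\beta-\beta_i\bigr),
\quad\text{so that}\quad
\beta_i+Q_i(s)=\inf_{0<y\le1}\bigl(yP(s/y)+(1-y)\beta_i\bigr).
\]
The right side is the average power needed for average speed $s$ if the processor works for a fraction $y$ of the time and otherwise rests in state $i$.
It is nonincreasing in $i$.
Since $yQ(s/y)$ is jointly convex in $(s,y)$ and at least $Q(s)$, each $Q_i$ is $\alpha$-regular.
Writing $R:=Q_k$, we have
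\[
Q=Q_0\le Q_1\le\dots\le Q_k=R\le P .
\]

A \emph{skeleton} is a finite set of grid points, called \emph{beacons}, together with a state for each of the open \emph{gaps} into which they cut the real line.
Unbounded gaps have state $k$.
A gap in state $i$ costs $\beta_i$ per time unit, plus $\gamma_i$ if its right end is a beacon.
Given a skeleton for processor $p$, let $\nxt_p(t)$ be its first beacon at or after $t$, or $\infty$ if there is none.
Let $Q_{p,t}:=Q_i$ if $t$ lies in a gap of state $i$.

A \emph{plan} specifies a skeleton for every processor and rejects or accepts each job.
An accepted job gets a processor $p_j$, a \emph{target} $d_j$ that is $r_j$ or one of its deadlines, and a \emph{rate} $g_j$.
The rate is a nonnegative step function supported on $[r_j,d_j]$ whose \emph{shortfall} $\Delta_j:=w_j-\int g_j$ is nonnegative.
The plan is \emph{complete} if all shortfalls are zero.
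With $s_p:=\sum_{j:p_j=p}g_j$, the cost of a plan is the cost of its skeletons plus
\begin{equation}\label{eq:cost}
\sum_p\int Q_{p,t}\bigl(s_p(t)\bigr)\,dt
+\sum_{j\text{ accepted}}f_j\bigl(\max\{d_j,\nxt_{p_j}(r_j)\}\bigr)
+\sum_{j\text{ rejected}}v_j .
\end{equation}

\begin{lemma}[Plans and Schedules]\label{lem:plans}
\begin{enumerate}[(a)]
\item For every schedule there is a complete plan of no larger cost that accepts the same jobs.
\item For every $\eps>0$, a complete plan of cost $X$ can be turned into a schedule of cost at most $(1+\eps)X$ in polynomial time.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For the moment, allow beacons off the grid.
Put one wherever the processor changes its job, speed, or state.
Working periods get state $0$, and rest periods keep their state.
Let $g_j$ be the speed at which $j$ is processed, and let $d_j$ be its first deadline at or after its completion.
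Then $[r_j,d_j]$ contains a beacon, and the plan costs exactly as much as the schedule.

Now let $t<t'$ be consecutive grid points with a beacon in $(t,t')$.
Among the gaps that meet $(t,t')$, choose one of largest state.
Move the beacons in $(t,t')$ on its left to $t$ and those on its right to $t'$, and delete the gaps that become empty.
No wake-up cost is added.
The state on $(t,t')$ does not decrease, so $\beta_i+Q_i(s_p)$ does not increase.
An interval $[r_j,d_j]$ that contained a moved beacon contains $[t,t']$, so no loss changes.

(b) Reject the jobs with $\nxt_{p_j}(r_j)=\infty$, which does not increase the cost.
Every remaining job has a window $[r_j,\max\{d_j,\nxt_{p_j}(r_j)\}]$ that contains a beacon of its processor.

Consider a gap of state $i$.
On each piece of it where all rates are constant with sum $s>0$, choose $y$ attaining $Q_i(s)$ up to a factor $1+\eps$.
Do the work of the piece job by job at speed $s/y$.
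The window of every job processed in the gap contains an end of the gap.
Take the jobs whose window contains the left end and pack their fragments against that end, preserving order and speeds.
Pack all other fragments against the right end.
Fragments of the first kind move left and those of the second kind move right, so all stay in their windows.
The two blocks do not overlap.
Between them a single pause remains, which the processor spends in state $i$.
Its wake-up is paid for by the skeleton.
\qed
\end{proof}

\section{Lower Bounds}
We first show that a PTAS for energy plus loss is the strongest type of guarantee to expect.
The \emph{profit} of a schedule is $\sum_jv_j$ minus its cost.

\begin{theorem}\label{thm:hard}
Let $m=k=1$ and $P(s)=s^2$, and let all jobs be released at time $0$.
\begin{enumerate}[(a)]
\item With arbitrary deadline lists, minimizing the cost has no FPTAS unless $\mathrm{P}=\mathrm{NP}$.
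\item It is NP-hard to decide whether a positive profit is possible, even with one common deadline.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We reduce from \textsc{3-Partition}, which is strongly NP-hard~\cite{GJ}.
We are given $3q$ integers $w_j\in(B/4,B/2)$ with sum $T=qB$.
Let $\gamma_1=0$ and $\theta:=1/(2qT^2)$.
Job $j$ has size $w_j$, infinite value, and deadlines $iB$ of loss $\theta iw_j$ for $i=1,\dots,q$.
If $W_i$ is the total size of the jobs finished by time $iB$, the loss is $\theta\sum_{i=0}^{q-1}(T-W_i)$.
A valid partition, processed at speed $1$, costs
\[
X:=T+\theta\sum_{i=0}^{q-1}(T-iB)\le T+\frac1{2T}.
\]
Suppose that there is no valid partition.
A schedule of finite cost does $T$ units of work in $[0,T]$, so its energy is $T+\int_0^T(s-1)^2$.
If $W_i\ge iB+1$ for some $i$, the integral is at least $1/T$ by Cauchy--Schwarz.
Otherwise $W_i\le iB$ for all $i$, and $W_i\le iB-1$ for some $i<q$.
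In both cases the cost is at least $X+\theta$.
As $X/\theta$ is polynomial in $T$, an FPTAS would decide the instance.

(b) Take a \textsc{Subset Sum} instance with positive integers $w_j$ and target $B$.
Job $j$ has size $w_j$, value $2Bw_j$, and deadline $1$ of loss zero.
Let $\gamma_1=B^2-1/2$.
The best profit from a nonempty set of total size $W$ is $2BW-W^2-\gamma_1=1/2-(W-B)^2$.
This is positive exactly if $W=B$.
\qed
\end{proof}

\section{Algorithm \& Analysis}
From now on, $1/\eps$ is a positive integer, and constants hidden in $O(\cdot)$ depend only on $\alpha$ and $m$.
We use the parameters
\[
K:=\lceil(1+1/\eps)^\alpha\rceil,\qquad L:=(1+1/\eps)K,\qquad M:=L/\eps,\qquad D:=M/\eps .
\]
The algorithm has four steps.
\begin{enumerate}
\item Compute a cost share for every job (Section~\ref{sec:shares}).
\item Keep at most $D$ deadlines per job, and divide the jobs into groups of similar share per unit of work (Section~\ref{sec:bands}).
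\item Solve the groups by a dynamic program that may leave a small fraction of the work undone (Section~\ref{sec:dp}). Its last run also chooses the skeletons.
\item Merge the groups, complete the missing work, and convert the plan into a schedule.
\end{enumerate}
Section~\ref{sec:together} adds up the errors.

\subsection{Pricing Unfinished Work}\label{sec:shares}
For numbers $\phi_j$ and a job set $J$, we write $\phi(J):=\sum_{j\in J}\phi_j$.

\begin{lemma}[Cost Shares]\label{lem:shares}
In polynomial time one can compute for each job a share $\phi_j>0$ and a \emph{fallback} $(d_j^0,g_j^0)$.
The fallback is either $(\infty,0)$, or a deadline together with a rate on $[r_j,d_j^0]$ of integral $w_j$.
Moreover,
\begin{enumerate}[(a)]
\item $\sum_{j\in J}f_j(d_j^0)+\int R\bigl(\sum_{j\in J}g_j^0\bigr)\le\phi(J)$ for every job set $J$, and
\item $\Phi:=\sum_j\phi_j=O(\OPT)$.
\end{enumerate}
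\end{lemma}
\begin{proof}
Treat the jobs in order, and let $G_j:=g_1^0+\dots+g_j^0$.
Job $j$ takes the fallback $(d,g)$ that minimizes
\[
f_j(d)+\int\bigl(R(G_{j-1}+g)-R(G_{j-1})\bigr),
\]
and $\phi_j$ is this minimum.
For a fixed deadline $d$, convexity shows that the best $g$ raises the lowest values of $G_{j-1}$ on $[r_j,d]$ to a common level.
Hence the minimum is easy to compute.
If we add only the jobs of $J$, in the same order, no increment grows by Fact~\ref{fact:regular}(a).
This gives (a).

For (b), take a schedule with loss $V^*$, energy $E^*$, and rates $g_j^*$, and let $G^*:=\sum_jg_j^*$.
At any time, $G^*$ is at most $m$ times the largest processor speed, so $\int R(G^*)\le m^\alpha E^*$.
Each job could have copied its treatment in this schedule.
By Fact~\ref{fact:regular}(a),
\[
\Phi\le V^*+\sum_j\int\bigl(R(G_n+g_j^*)-R(G_n)\bigr)\le V^*+\int\bigl(R(G_n+G^*)-R(G_n)\bigr).
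\]
Apply Fact~\ref{fact:regular}(b) with $(1+\theta)^\alpha=3/2$, and use $\int R(G_n)\le\Phi$.
We obtain $\Phi\le V^*+\Phi/2+(1+1/\theta)^\alpha m^\alpha E^*$.
\qed
\end{proof}

The \emph{density} of a job is $\delta_j:=\phi_j/w_j$.
The \emph{penalty} of a plan is $L\sum_j\delta_j\Delta_j$, summed over its accepted jobs.
Its \emph{charged cost} is its cost plus its penalty.

\begin{lemma}[Completion]\label{lem:complete}
A plan of charged cost $X$ can be turned into a complete plan of cost at most $(1+\eps)^{2\alpha}X$ in polynomial time.
\end{lemma}
\begin{proof}
Let $J$ be the set of accepted jobs with $\Delta_j>w_j/(1+1/\eps)$.
The penalty is at least $K\phi(J)$.
Every other accepted job is completed by scaling its rate by a factor of at most $1+\eps$.

A job in $J$ keeps its processor and switches to its fallback, which means rejection if $d_j^0=\infty$.
Its old loss was at least $f_j(\nxt_{p_j}(r_j))$, so its loss grows by at most $f_j(d_j^0)$.
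Let $h_p$ be the sum of the fallback rates placed on processor $p$.
By Fact~\ref{fact:regular}(b),
\[
Q_{p,t}\bigl((1+\eps)s_p+h_p\bigr)\le(1+\eps)^{2\alpha}Q_{p,t}(s_p)+KR(h_p).
\]
Apply Lemma~\ref{lem:shares}(a) on each processor.
The additional losses and the terms $K\int R(h_p)$ sum to at most $K\phi(J)$.
\qed
\end{proof}

To \emph{waive} an accepted job means to set $d_j:=r_j$ and $g_j:=0$.
This increases the charged cost by at most $L\phi_j=\eps M\phi_j$.

\subsection{Separating the Densities}\label{sec:bands}
The dynamic program will bound the total amount of missing work.
This bounds the penalty only among jobs of comparable density, so we treat different ranges of densities separately.

Let $\sigma$ be the least integer power of two with $Q(\sigma)\ge\beta$.
It is a substitute for the critical speed of~\cite{ISG}.
Put $e_0:=\beta/\sigma$.
Then
\begin{equation}\label{eq:critical}
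P(s)\ge e_0s\quad\text{for all }s,\qquad\text{and}\qquad P(\sigma)\le(1+2^\alpha)e_0\sigma .
\end{equation}
Indeed, $\beta\ge e_0s$ for $s\le\sigma$, and $Q(s)\ge sQ(\sigma)/\sigma\ge e_0s$ for $s\ge\sigma$.
Also, $Q(\sigma)\le2^\alpha Q(\sigma/2)<2^\alpha\beta$.

\paragraph{Bands.}
A job has \emph{class} $c\in\mathbb Z$ if $e_0M^{2c-1}\le\delta_j<e_0M^{2c+1}$.
Choose $c_0\in\{1,\dots,M\}$ such that the jobs of classes $c\equiv c_0\pmod M$ have total share at most $\Phi/M$.
We call them \emph{buffer jobs}.
For $b\in\mathbb Z$, \emph{band} $b$ consists of the classes with $c_0+(b-1)M<c<c_0+bM$.
Its densities form a range $[\lambda_b,\Lambda_b)$ with
\begin{equation}\label{eq:bands}
\Lambda_b\le M^{2M}\lambda_b\qquad\text{and}\qquad\lambda_{b+1}=M^2\Lambda_b .
\end{equation}
Jobs in negative bands have $\delta_j<e_0/M$.
They and the buffer jobs are called \emph{passive}.
Jobs in positive bands are called \emph{dense}.
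They have $\delta_j\ge Me_0$, so their total size $W^+$ satisfies
\begin{equation}\label{eq:dense}
e_0W^+\le\Phi/M\le\eps\Phi .
\end{equation}

\paragraph{Groups.}
Feed all dense jobs to one auxiliary server that works at speed $\sigma$ whenever work is pending.
Its maximal closed \emph{busy periods} are disjoint and have total length $W^+/\sigma$.
For a dense job $j$, let $\rho_j$ be the start of the busy period containing $r_j$.
This is a release time and hence a grid point.
A \emph{dense group} consists of the jobs of one positive band that are released in one busy period.
Band $0$ forms one further group.

\paragraph{Split Plans.}
A plan is \emph{split} if passive jobs have rate zero and the rate of each dense job is supported in its busy period.
Let $s_{p,b}$ be the total rate of band $b$ on processor $p$.
The \emph{split cost} is the charged cost with two changes to~\eqref{eq:cost}:
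\begin{itemize}
\item $Q_{p,t}(s_p)$ is replaced by $Q_{p,t}(s_{p,0})+\sum_{b\ge1}R(s_{p,b})$;
\item for dense jobs, $\nxt_{p_j}(r_j)$ is replaced by $\nxt_{p_j}(\rho_j)$.
\end{itemize}
Under the split cost, the groups interact only through the skeletons.
The contribution of a dense group whose busy period starts at $\rho$ depends on the skeletons only through $\nxt_1(\rho),\dots,\nxt_m(\rho)$.

\paragraph{Candidate Deadlines.}
For $i=1,\dots,D$, take the latest deadline of $j$ with loss at most $i\eps\phi_j$, if there is one.
These are the \emph{candidates} of $j$.

\begin{lemma}[Splitting]\label{lem:split}
There is a split plan of split cost at most $(1+O(\eps))\OPT$ in which every job is rejected, waived, or processed completely with a candidate as its target.
\end{lemma}
\begin{proof}
Take a schedule $S$ of cost at most $(1+\eps)\OPT$ and its plan from Lemma~\ref{lem:plans}(a).

Waive all accepted passive jobs.
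For the buffer jobs, this costs at most $\eps\Phi$.
For a job in a negative band, it costs at most $\eps M\phi_j\le\eps e_0w_j$.
By~\eqref{eq:critical}, $S$ spends energy at least $e_0w_j$ on that job, so these terms sum to at most $\eps\cost(S)$.

Consider any other accepted job.
If $f_j(d_j)>M\phi_j$, waive it at a cost of at most $\eps f_j(d_j)$.
Otherwise it has a candidate $d\ge d_j$ with $f_j(d)\le f_j(d_j)+\eps\phi_j$, which becomes its target.
These changes cost at most $\eps\cost(S)+\eps\Phi$.

By Fact~\ref{fact:regular}(a), we have $Q_{p,t}(s_p)\ge Q_{p,t}(s_{p,0})+\sum_{b\ge1}Q(s_{p,b})$.
Fix $p$ and $b\ge1$.
Reschedule the corresponding work by earliest target first, at speed $\max\{s_{p,b}(t),\sigma\}$ whenever some of it is pending.
All targets are met, because the available speed has not decreased.
The backlog never exceeds that of the auxiliary server, so every job is finished within its busy period.
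For $s\ge\sigma$ we have $R(s)\le Q(s)+e_0s$, and $R(\sigma)\le(1+2^\alpha)e_0\sigma$ by~\eqref{eq:critical}.
Thus the new rate $s'_{p,b}$ satisfies
\[
\int R(s'_{p,b})\le\int Q(s_{p,b})+(1+2^\alpha)e_0\int s'_{p,b}.
\]
By~\eqref{eq:dense}, the last terms sum to $O(\eps\Phi)$.
Finally, replacing $r_j$ by $\rho_j\le r_j$ in $\nxt$ increases no loss, and $\Phi=O(\OPT)$.
\qed
\end{proof}

\begin{lemma}[Merging]\label{lem:merge}
A split plan of split cost $X$ can be turned into a plan of charged cost at most $(1+O(\eps))X+O(\eps\Phi)$ in polynomial time.
\end{lemma}
\begin{proof}
We first repair the losses.
Whenever a busy period $B$ contains a beacon of processor $p$, make all grid points in $B$ beacons of $p$, and give state $0$ to the gaps between them.
Since $B$ already contained a beacon, the gaps on its two sides are different.
They can only get shorter, and they keep their states.
So no wake-up cost is added, and the skeleton costs grow by at most $m\beta W^+/\sigma=me_0W^+\le m\eps\Phi$.
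No function $Q_{p,t}$ or $\nxt_p$ increases.

Let $j$ be a dense job on $p$.
If its busy period contained a beacon of $p$, then now $\nxt_p(r_j)=r_j$.
If not, then $\nxt_p(r_j)=\nxt_p(\rho_j)$ held before the change.
In both cases its loss in~\eqref{eq:cost} is covered by the split cost.

We now combine the speeds.
Fix $p$ and $t$, and write $F:=Q_{p,t}$, $s_b:=s_{p,b}(t)$, and $S_b:=\sum_{b'\ge b}s_{b'}$.
The split cost pays at least $\sum_bF(s_b)$ here.
Let $b^*$ be the largest $b\ge0$ with $F(S_b)>\lambda_bS_b/M$, and let $b^*:=0$ if there is none.
On $p$ at time $t$, set the rates of all bands below $b^*$ to zero.
The remaining speed is $S:=S_{b^*}$.
By the choice of $b^*$, we have $F(S_{b^*+1})\le\sum_b\lambda_bs_b/M$.
Fact~\ref{fact:regular}(b) and $K/M\le\eps$ give
\begin{equation}\label{eq:mergeenergy}
F(S)\le(1+\eps)^\alpha F(s_{b^*})+\eps\sum_b\lambda_bs_b .
\end{equation}
It remains to pay for the deleted work.
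For $b=b^*-i\ge0$ with $i\ge1$, \eqref{eq:bands} yields
\[
\Lambda_b\le M^{-2i}\lambda_{b^*}\le M^{-i}F(S)/S .
\]
Also, $s_bF(S)/S\le F(S)+F(s_b)$: the first term suffices if $s_b\le S$, and the second otherwise.
Hence the penalty grows at rate at most
\begin{equation}\label{eq:mergepenalty}
L\sum_{b<b^*}\Lambda_bs_b\le2\eps F(S)+\eps\sum_bF(s_b).
\end{equation}
Integrate \eqref{eq:mergeenergy} and \eqref{eq:mergepenalty}, and sum over $p$.
The claim follows from $\sum_{p,b}\lambda_b\int s_{p,b}\le\Phi$.
\qed
\end{proof}

\subsection{The Dynamic Program}\label{sec:dp}
We state the problem for one group abstractly.
A \emph{capacity problem} has slots $1,\dots,N$, a finite set $Z$ of \emph{controls}, and jobs of total size $W$.
Job $j$ has a first slot $a_j$ and at most $D$ \emph{admissible} last slots, none before $a_j$.
Different jobs have different first slots.
A solution chooses
\begin{itemize}
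\item a control $\chi_l\in Z$ and capacities $\kappa_{l,1},\dots,\kappa_{l,m}\ge0$ for every slot $l$, and
\item for every job, either \emph{skip}, or a processor and an admissible last slot $z_j$.
\end{itemize}
Its cost is a sum of efficiently computable terms in $[0,\infty]$.
There is one term for each pair $(\chi_l,\chi_{l+1})$ and one for each slot $l$.
The term of slot $l$ depends on $\chi_l$, on the choice for the job starting in $l$, and on the capacities of $l$, in which it is nondecreasing.

Given a solution, distribute as much as possible of the jobs that are not skipped, fractionally and within the capacities.
Job $j$ may use the slots $a_j,\dots,z_j$ of its processor.
The amount left over is the \emph{deficit} of the solution.

\begin{proposition}\label{prop:dp}
Let $0<\xi\le1$.
With $|Z|^{O(1)}(2N)^{O(D/\xi)}$ operations one can compute a solution of deficit at most $\xi W$ that costs no more than any solution of deficit zero.
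\end{proposition}

The following counting bound keeps the table polynomial.

\begin{lemma}[Few Profiles]\label{lem:profiles}
Let $\omega$ be a nonnegative vector with coordinate sum $\Omega$, and let $q\ge1$ be an integer.
One can list at most $4^q$ vectors such that, for every $x$ with $0\le x\le\omega$, some listed vector has all its prefix sums within $2\Omega/q$ of those of $x$.
\end{lemma}
\begin{proof}
We may assume $\Omega>0$.
Group the indices $y$ by the value $\lfloor q(\omega_1+\dots+\omega_y)/\Omega\rfloor$.
This gives at most $q+1$ consecutive blocks, which do not depend on $x$.
Within a block, the prefix sums of $x$ vary by less than $\Omega/q$.
Replace them all by the first of them, rounded down to a multiple of $\Omega/q$.
The result is described by a nondecreasing sequence in $\{0,\dots,q\}$ with one entry per block.
There are at most $\binom{2q+1}{q}\le4^q$ such sequences.
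\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:dp}]
Without jobs, the problem is a shortest path over the controls, so let $W>0$.
Build a balanced binary tree on the slots.
It has at most $h:=\lceil\log_2N\rceil+1$ levels and fewer than $2N$ nodes.
We identify each node with its interval $I=[a,z]$ of slots.
Let $\Omega_I$ be the sum, over all jobs $j$ and admissible last slots $y$, of $w_j(\mathbf 1_{a_j\in I}+\mathbf 1_{y\in I})$.
Then $\sum_I\Omega_I\le2DWh$.
Put
\[
q:=\lceil16mDh/\xi\rceil,\qquad u:=\frac{\xi W}{10mN},\qquad\eta_I:=\frac{2\Omega_I}{q}+u .
\]
The next three steps concern one fixed processor, whose index we omit.

\paragraph{Deficit.}
Let $\ind{x,y}$ be the function that maps a set $U$ of slots to $1$ if $\{x,\dots,y\}\subseteq U$, and to $0$ otherwise.
A larger interval gives a pointwise smaller function.
For a linear combination $\mu$ of such functions, write $\max\mu:=\max_U\mu(U)$.
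This quantity is subadditive.
It can be computed as a longest path, because $\mu(U)$ is a sum over the maximal runs of consecutive slots in $U$.

For a solution, put $\nu_l:=w_j\ind{l,z_j}-\kappa_l\ind{l,l}$.
Here $j$ is the job starting in $l$, and the first term is present only if such a job is assigned to our processor.
By the max-flow min-cut theorem, the deficit on the processor is $\max\sum_l\nu_l$.

\paragraph{Interfaces.}
An \emph{interface} of $I=[a,z]$ is a function
\[
\mu=\sum_{y>z}\Out_y\ind{z+1,y}-\sum_{y=a}^z\In_y\ind{a,y}.
\]
It describes the work that $I$ passes to later slots and the work that it takes from earlier ones.
Call it \emph{natural} if all coefficients $\Out_y,\In_y$ are nonnegative and
\begin{itemize}
\item $\Out_y$ is at most the total size of the jobs that start in $I$ and for which $y$ is admissible,
\item for $y<z$, $\In_y$ is at most the total size of the jobs for which $y$ is admissible, and
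\item $\sum_y\In_y\le W$.
\end{itemize}
The bounds in the first two items sum to at most $\Omega_I$.
Apply Lemma~\ref{lem:profiles} to $\Out$ and to $(\In_a,\dots,\In_{z-1})$.
Then choose $\In_z$, possibly negative, so that $\sum_y\In_y$ is a multiple of $u$ in $[0,W]$.
This yields a list of at most $16^q(W/u+1)$ interfaces.
Each value $\mu(U)$ is a prefix sum of $\Out$ minus a prefix sum of $\In$.
Hence every natural interface is pointwise within $\eta_I$ of a listed one.
For the root, we list only the zero function.

A \emph{certificate} for a solution consists of listed interfaces $\mu_I$ such that
\begin{align}
\max(\nu_l-\mu_{[l,l]})&\le\eta_{[l,l]}+u&&\text{for every slot }l,\label{eq:leaf}\\
\max(\mu_{I_1}+\mu_{I_2}-\mu_I)&\le\eta_{I_1}+\eta_{I_2}+\eta_I&&\text{for every }I\text{ with children }I_1,I_2.\label{eq:inner}
\end{align}
The functions on the left sum to $\sum_l\nu_l$.
By subadditivity, a certificate bounds the deficit on the processor by
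\begin{equation}\label{eq:sound}
2\sum_I\eta_I+Nu\le\frac{8DWh}{q}+5Nu\le\frac{\xi W}{m}.
\end{equation}

\paragraph{Existence of Certificates.}
Take a solution of deficit zero.
We may assume that its capacities are at most $W$.
Let $x_{jl}$ be the amount of job $j$ placed in slot $l$ of our processor.
For $I=[a,z]$, define
\[
\mu^*_I:=\sum_{a_j\in I,\ l>z}x_{jl}\ind{z+1,z_j}\;-\sum_{a_j<a,\ l\in I}x_{jl}\ind{a,\min\{z_j,z\}}.
\]
This is a natural interface, and it is zero at the root.
Let $I$ have children $I_1=[a,c]$ and $I_2=[c+1,z]$.
The coefficient of $x_{jl}$ in $\mu^*_{I_1}+\mu^*_{I_2}-\mu^*_I$ is zero except in the following cases:
\[
\begin{array}{l@{\qquad}l}
a_j<a,\ l\in I_1:&\ind{a,\min\{z_j,z\}}-\ind{a,\min\{z_j,c\}},\\[2pt]
a_j<a,\ l\in I_2:&\ind{a,\min\{z_j,z\}}-\ind{c+1,\min\{z_j,z\}},\\[2pt]
a_j\in I_1,\ l\in I_2:&\ind{c+1,z_j}-\ind{c+1,\min\{z_j,z\}},\\[2pt]
a_j\in I_1,\ l>z:&\ind{c+1,z_j}-\ind{z+1,z_j}.
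\end{array}
\]
In each case the first interval contains the second.
Thus $\mu^*_{I_1}+\mu^*_{I_2}-\mu^*_I\le0$.

Next, consider $\nu_l-\mu^*_{[l,l]}$.
Work that starts in $l$ and is done later has coefficient $\ind{l,z_j}-\ind{l+1,z_j}\le0$.
Work done in $l$ has coefficient at most $\ind{l,l}$, and it amounts to at most $\kappa_l$.
So $\nu_l-\mu^*_{[l,l]}\le0$ as well.

Round all capacities down to multiples of $u$.
This does not increase the cost, and it increases each $\nu_l$ by at most $u$.
Replacing every $\mu^*_I$ by a listed interface within $\eta_I$ now gives \eqref{eq:leaf} and~\eqref{eq:inner}.

\paragraph{The Table.}
We compute a cheapest solution whose capacities are multiples of $u$ in $[0,W]$ and which has a certificate on every processor.
An entry for $I=[a,z]$ is indexed by $\chi_a$, $\chi_z$, and one listed interface per processor.
It stores the least cost of choices within $I$ that satisfy \eqref{eq:leaf} and \eqref{eq:inner} in the subtree of $I$.
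At a leaf, we try all capacities and all choices for its job.
At an inner node, we try all pairs of entries of the children that satisfy~\eqref{eq:inner}, and add the term for $(\chi_c,\chi_{c+1})$.
Since $16^q=(2N)^{O(D/\xi)}$, the running time is as claimed.
The deficit is at most $\xi W$ by~\eqref{eq:sound}, and the cost bound follows from the previous step.
\qed
\end{proof}

\subsection{Putting it All Together}\label{sec:together}

\begin{theorem}\label{thm:main}
Fix $\alpha\ge1$, $m\ge1$, and $\eps>0$.
Consider preemptive scheduling without migration on $m$ identical processors of power $Q(s)+\beta$, where $Q$ is $\alpha$-regular and efficiently computable as in Section~\ref{sec:model}.
For arbitrary sleep states and arbitrary nondecreasing loss functions given by deadline lists, a deterministic polynomial-time algorithm computes a schedule of cost at most $(1+\eps)\OPT$.
\end{theorem}
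\begin{proof}
Compute the shares, groups, and candidates, and put $\xi:=M^{-2M-1}$.
At every grid point $t$, create one slot of length zero for each job released at $t$.
This is that job's first slot.
After these, create one slot from $t$ to the next grid point, of length zero if $t$ is the last one.
A positive capacity in a slot of length zero has infinite cost.

Given times $\tau=(\tau_1,\dots,\tau_m)$, define the cost of the choices for job $j$ as follows.
Processor $p$ with candidate $d$ costs $f_j(\max\{d,\tau_p\})$.
Skipping costs
\[
\min\Bigl\{v_j,\ L\phi_j+\min_pf_j(\max\{r_j,\tau_p\})\Bigr\},
\]
which is the cheaper of rejecting and waiving.

\paragraph{Dense Groups.}
Consider a dense group $G$ and a vector $\tau$ whose entries are grid points or $\infty$.
There are polynomially many such pairs.
For each, form a capacity problem with a single control, in which slots and windows are cut off at the ends of the busy period of $G$.
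If several candidates of a job give the same last slot, keep the earliest.
Capacity $\kappa$ in a slot of length $\ell>0$ costs $\ell R(\kappa/\ell)$.
Apply Proposition~\ref{prop:dp}, store the solution, and let $C_G(\tau)$ be its cost.

\paragraph{Band 0 and the Skeletons.}
Form one more capacity problem, with all slots and the jobs of band $0$.
The control of a slot starting at $t$ records $\tau(t):=(\nxt_1(t),\dots,\nxt_m(t))$ and each processor's state just after $t$.
Slots with the same start must have the same control.
For consecutive grid points $t<t'$, we require $\nxt_p(t)\in\{t,\nxt_p(t')\}$.
If $\nxt_p(t')=t'$, we charge the wake-up cost of the earlier state.
Otherwise the state must remain the same.
The state before the first and after the last grid point is $k$, and no beacon follows the last grid point.
Violations have infinite cost.
The permitted control sequences are thus exactly the $m$-tuples of skeletons.

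A processor in state $i$ with capacity $\kappa$ in a slot of length $\ell>0$ costs $\ell\beta_i+\ell Q_i(\kappa/\ell)$.
The choices for a job $j$ are priced with $\tau(r_j)$.
Once for each grid point $t$, we add the cost of skipping the passive jobs released at $t$.
We also add $C_G(\tau(t))$ for every dense group $G$ whose busy period starts at $t$.
Apply Proposition~\ref{prop:dp}, and let $X$ be the resulting cost.

\paragraph{The Cost.}
The plan of Lemma~\ref{lem:split} yields solutions of deficit zero for all its groups: each capacity is the work that the plan does in that slot.
By Jensen's inequality, these capacities cost no more than the plan pays for them.
So, at the plan's own vector $\tau$, each $C_G(\tau)$ is at most the contribution of $G$ to its split cost.
It follows that $X\le(1+O(\eps))\OPT$.

Conversely, take the computed skeletons, the computed solution for band $0$, and the matching stored solution for each dense group.
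Reject or waive the skipped and passive jobs as priced.
Distribute the work of the others by maximum flows, at constant rates within each slot.
This is a split plan.
Apart from the penalty for the deficits, its split cost is at most $X$.
By~\eqref{eq:bands}, the deficit of a group $G$ in band $b$ has penalty at most
\[
L\Lambda_b\,\xi\sum_{j\in G}w_j\le L\xi M^{2M}\phi(G)=\eps\phi(G).
\]
Hence the split cost is at most $X+\eps\Phi$.
Apply Lemmas~\ref{lem:merge}, \ref{lem:complete}, and~\ref{lem:plans}(b), in this order.
As $\Phi=O(\OPT)$, we obtain a schedule of cost $(1+O(\eps))\OPT$.
Rescaling $\eps$ completes the proof.
\qed
\end{proof}

The theorem includes the offline version of the model of~\cite{CKM}.
It also applies to the usual continuous losses.

\begin{corollary}
For processors as in Theorem~\ref{thm:main}, minimizing energy plus weighted tardiness has a PTAS.
The same holds for energy plus weighted flow time.
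\end{corollary}
\begin{proof}
Here no job may be rejected, and job $j$ loses $c_j\max\{0,t-t_j\}$ if it finishes at time $t$, where $c_j>0$ and $t_j\ge r_j$.
Flow time is the case $t_j=r_j$.
A job either loses at least $c_j$ or is processed within $[r_j,t_j+1]$.
This gives a lower bound $A>0$ on $\OPT$, and working at speed $1$ gives an upper bound $B$.
Both have polynomially many bits.

Put $\theta:=\eps A/\sum_jc_j$.
Give job $j$ infinite value and the deadlines $t_j+\theta(1+\eps)^i$ for $i=0,1,\dots$, each with its true loss, until the loss exceeds $2B$.
The lists have polynomial length.
No loss decreases, and a schedule of cost $X\le2B$ now costs at most $(1+\eps)X+\eps A$.
Apply Theorem~\ref{thm:main}.
\qed
\end{proof}

\section{The Speed-Bounded Case}
Let $P(s)=s^\alpha+\beta$ with $\alpha>1$, and suppose that the speed may not exceed $T$.
The online bounds in~\cite{CLL,CKM} depend on the \emph{penalty ratio} $\Gamma:=\max_j(v_j/w_j)^{1/(\alpha-1)}/T$.
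When $\Gamma$ is bounded, a steep regular power function can take the place of the cap.

\begin{theorem}\label{thm:bounded}
Fix $\alpha>1$, $m$, $\eps>0$, and $\Gamma_0\ge1$.
Consider instances as in Theorem~\ref{thm:main} with power $s^\alpha+\beta$ and penalty ratio at most $\Gamma_0$.
In polynomial time one can compute a schedule of maximum speed at most $(1+\eps)T$ whose cost is at most $1+\eps$ times the optimum for maximum speed $T$.
\end{theorem}
\begin{proof}
Choose a constant $\alpha'\ge\alpha$ with $(1+\eps)^{\alpha'-1}\ge\Gamma_0^{\alpha-1}$.
The function $Q(s):=\max\{s^\alpha,T^\alpha(s/T)^{\alpha'}\}$ is $\alpha'$-regular and equals $s^\alpha$ on $[0,T]$.
So the uncapped optimum for $Q$ is at most the capped optimum for $s^\alpha$.
Apply Theorem~\ref{thm:main} to $Q$.

Then run each job at its average speed during the times assigned to it, which does not increase the cost.
If this speed $s$ exceeds $(1+\eps)T$, idling instead of processing the job saves
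\[
w_jQ(s)/s\ge w_jT^{\alpha-1}(1+\eps)^{\alpha'-1}\ge w_j(\Gamma_0T)^{\alpha-1}\ge v_j .
\]
Thus all such jobs can be rejected at no additional cost.
Since $s^\alpha\le Q(s)$, the remaining schedule satisfies the claim.
\qed
\end{proof}

\section{Conclusion \& Outlook}
For a fixed number of identical processors without migration and convex power of polynomial growth, the choice of speeds, sleep periods, and jobs can be optimized offline to within any factor $1+\eps$.
The scheme is not meant to be practical, since the exponent of its running time is exponential in a polynomial of $1/\eps$.
It would be interesting to make this exponent independent of $\eps$.

Three restrictions enter the proof at specific points.
The table stores one interface per processor, so $m$ must be fixed.
Packing work against the beacons could make a migrating job run on two processors at once, so migration needs a different treatment.
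Finally, the fallback relies on the freedom to run faster, which a speed cap with unbounded penalty ratio takes away.
Whether these restrictions can be removed is left open here.

\end{document}
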